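# Learning a Universal Controller in Heterogeneous Federated RL with Average Rewards: Minimax Rates and a Computational Error Floor

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Federated Reinforcement Learning (FRL), agents with different dynamics often have to agree on one controller. Existing guarantees with a linear speedup either stop at a stationary point or contain an error floor that grows with the heterogeneity. We determine the optimal error relative to the best common controller. Suppose $N$ agents have average-reward environments with $S$ states and mixing time $\tau$, and each agent draws $T\gtrsim\tau$ samples per state-action pair. Let $\sigma=\sqrt{\tau/T}$ and let $\delta\in[0,1]$ be the heterogeneity level. Up to logarithmic factors, the minimax error is
$$\frac{\sigma}{\sqrt N}+\min\Big\{\delta^2,\ \sigma(\sigma+\delta)\sqrt{S/N}\Big\}.$$
This holds for deterministic controllers, and for randomized ones when the number of actions is bounded. A linear speedup without any floor is therefore possible under arbitrary heterogeneity, at the unavoidable price of a factor $S$ in samples. Our algorithm communicates once and needs neither $\tau$ nor $\delta$. We also show that the floor is computational: a floor of $O(\delta^2)$ is attainable in polynomial time, whereas reaching error $\delta^2/2000$ is NP-hard, even for two known environments.

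## I. Introduction

Federated learning lets many devices train a model together while each collects its own data [1]. This is attractive in Reinforcement Learning (RL), where one device can take a long time to gather enough experience. When all $N$ agents face the same Markov Decision Process (MDP), Federated RL (FRL) reduces the samples needed per agent by a factor of $N$. This linear speedup is known for discounted rewards [2], [3]. It is also known for average rewards [4], the natural criterion for continuing tasks.

Real devices do not have identical dynamics, so one controller cannot be optimal for all of them. The usual goal is then a *universal controller*, meaning a policy that maximizes performance averaged over the agents. Naskar et al. [5] ask whether the linear speedup survives in the search for such a controller.

Their own answer concerns the evaluation of a fixed policy. They show that federated temporal-difference learning with average rewards has a linear speedup with model-independent stepsizes, up to a residual error caused by heterogeneity. Related results cover discounting [6], Markovian data [7], and personalized evaluation [8].

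Less is known about control. Jin et al. [9] study the averaged objective, and their algorithms converge up to a floor that is linear in the heterogeneity. Federated SARSA [10] and federated softmax policy gradient [11] have linear speedups, again with floors. These two works compare against the agents' individual optima, which no common policy need attain. Guarantees without a floor concern stationary points [12], or agents that share their dynamics [13]. Learning every model accurately removes the floor, but gives up the speedup. To our knowledge, the optimal error relative to the best common policy has remained unknown.

In this work, we determine this error for tabular MDPs. Our contributions are as follows.

1. We give a one-round, parameter-free algorithm that approaches the *globally* optimal universal controller with a linear speedup and no floor, however different the environments are.
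2. We prove a lower bound that matches it, up to logarithms, jointly in the number of agents, the sample size, the number of states, the mixing time, and the heterogeneity level.
3. We show that the best floor for polynomial-time algorithms is *quadratic* in the heterogeneity level, unless NP = RP.

We use several existing ideas. Evaluating all policies on one data set goes back to [14], and Rao–Blackwellized value estimators were studied in [15]. Our analysis uses potential-based shaping [16] and a total-variance argument in the spirit of [17]. We call the single-agent algorithm of Zurek and Chen [18] as a subroutine. The homogeneous part of our lower bound is standard [19], and an extra factor of $S$ also arises in reward-free learning [20]. Planning for several unrelated models is known to be hard [21], [22], and our reduction adapts that of Alon and Naor [23].

Section II formulates the problem, and Section III presents the algorithm and the theorems. Section IV derives the theorems from lemmas that are proved in Section V. Section VI lists what remains open.

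## II. Setup and Problem Formulation

There are $N\ge2$ agents. Agent $i\in[N]$ has an MDP with rewards $R_i:\mathcal X\to[0,1]$ and transition kernel $P_i$, where $\mathcal X=\mathcal S\times\mathcal A$. The state and action sets are common, with sizes $S$ and $A\ge2$. Agent $i$ knows $R_i$ and has $T$ draws from $P_i(\cdot|x)$ for each $x\in\mathcal X$. All draws are independent.

We write $df$ for the mean of a function $f$ under a distribution $d$, and $\mathrm{sp}(f)=\max f-\min f$. A function on $\mathcal S$ is also viewed as a function on $\mathcal X$. For a stochastic matrix $Q$, let $\kappa(Q)$ be the largest total variation (TV) distance between two of its rows. This coefficient is submultiplicative, and $\mathrm{sp}(Qf)\le\kappa(Q)\,\mathrm{sp}(f)$. The letters $C$ and $c$ denote positive absolute constants, and $\lesssim$ hides such a constant.

A stationary policy $\mu$ induces a chain $P_i^\mu$ on $\mathcal S$ and a chain
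$$Q_i^\mu\big(x,(s',a')\big)=P_i(s'|x)\,\mu(a'|s')$$
on $\mathcal X$. We make two assumptions.

**$\mathcal A_1$ (Mixing).** For an integer $\tau\ge2$, we have $\kappa((P_i^\mu)^\tau)\le1/2$ for every $i$ and every stationary randomized $\mu$.

**$\mathcal A_2$ (Heterogeneity level $\delta\in[0,1]$).** If $\delta<1$, then for all $i,j,x$,
$$|R_i(x)-R_j(x)|\le\delta,\qquad \mathrm{TV}\big(P_i(\cdot|x),P_j(\cdot|x)\big)\le\delta/\tau .$$
The value $\delta=1$ imposes no restriction.

The heterogeneity condition of [5] implies $\mathcal A_2$ with $\delta=\min\{1,\max(\epsilon_r,\tau\epsilon_p)\}$.

Under $\mathcal A_1$, the chain $Q_i^\mu$ has a unique stationary distribution $d_i^\mu$. The average reward of agent $i$ is $r_i(\mu)=d_i^\mu R_i$. Let $\Pi$ be either the class of deterministic stationary policies or the class of all stationary policies. We treat both because randomization can help under heterogeneity [11]. Set $D=S$ in the first case and $D=SA$ in the second. Define
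$$r(\mu)=\frac1N\sum_{i\in[N]}r_i(\mu),\qquad \mathrm{Gap}(\mu)=\max_{\mu'\in\Pi}r(\mu')-r(\mu).$$
Our goal is to output a policy in $\Pi$ with a small expected gap, without knowing $\tau$ or $\delta$. Throughout,
$$\sigma=\sqrt{\tau/T},\qquad \ell=\ln(SANT),\qquad w=\sigma\sqrt{D/N}.$$

## III. Proposed Algorithm and Main Results

The obvious approach is to maximize the average of the agents' plug-in estimates of $r_i(\mu)$. However, $r_i(\mu)$ is nonlinear in $P_i$, so these estimates are biased, and averaging over agents does not remove a bias. We instead simulate each local model *without replacement*.

Let $L=\lfloor T/9\rfloor$ and fix a state $s^\circ$. A *count table* records, for each $x$, the multiset of $3L$ draws from $P_i(\cdot|x)$. We regard this multiset as an urn. Given a table and a policy $\mu$, start at $s_0=s^\circ$ and run $2L$ steps. At step $t$, draw $a_t\sim\mu(\cdot|s_t)$, and obtain $s_{t+1}$ by removing a uniformly random element from the urn of $x_t=(s_t,a_t)$. The *replay estimate* is
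$$\hat r_i(\mu)=\mathbb E\Big[\frac1L\sum_{t=L}^{2L-1}R_i(x_t)\ \Big|\ \text{count table}\Big],\qquad \hat r(\mu)=\frac1N\sum_i\hat r_i(\mu).$$

In the deterministic case, let $\Pi_0=\Pi$. In the randomized case, let $\Pi_0$ consist of the policies whose probabilities are multiples of $1/(ANT)$. In both cases, $\ln(2|\Pi_0|)\lesssim D\ell$. The *averaged MDP* has rewards $\bar R=\frac1N\sum_iR_i$ and kernel $\bar P=\frac1N\sum_iP_i$.

We use the following single-agent result.

**Fact** ([18, Algorithm 1 and Theorem 1]). *Consider a weakly communicating MDP with known rewards in $[0,1]$ and optimal bias $h^\star$. There is an algorithm that takes $\zeta\in(0,1)$ and $n$ independent draws per pair, runs in polynomial time, and returns a deterministic policy. With probability at least $1-\zeta$, the average reward of this policy is within $C\alpha^2\sqrt{(\mathrm{sp}(h^\star)+1)/n}$ of the optimum, where $\alpha=96\sqrt{\log(24SAn^5/\zeta)}\,\log_2\log_2(n+4)$.*

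> **Algorithm 1: FedReplay**
>
> *Each agent $i$, in parallel:*
>
> 1. Form three count tables from disjoint batches of draws. Send them and $R_i$ to the server.
>
> *Central server:*
>
> 2. **Search.** Using the first tables, find $\mu_1\in\arg\max_{\mu\in\Pi_0}\hat r(\mu)$.
> 3. **Pooling.** For each $x$, repeat the following $NL$ times. Pick an agent uniformly at random and remove a random element from its second urn for $x$, using $s^\circ$ if that urn is empty. Run the algorithm of the Fact on these draws, with rewards $\bar R$ and $\zeta=1/(NT)$, to obtain $\mu_2$.
> 4. **Validation.** Using the third tables, output the policy $\hat\mu\in\{\mu_1,\mu_2\}$ with the larger replay estimate.

**Theorem III.1 (Upper bound).** *Suppose $\mathcal A_1$ and $\mathcal A_2$ hold and $T\ge150\,\tau\ell$. Then*
$$\mathbb E\,\mathrm{Gap}(\hat\mu)\le C\ell^2\Big[\frac\sigma{\sqrt N}+\min\Big\{\delta^2,\ \sigma(\sigma+\delta)\sqrt{D/N}\Big\}\Big].$$
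*Moreover, $\mu_2$ is computed in polynomial time and satisfies*
$$\mathbb E\,\mathrm{Gap}(\mu_2)\le C\ell^2\sigma/\sqrt N+64\,\delta^2.\tag{1}$$

For the next result, let $K=\min\{\lfloor A/2\rfloor,\lfloor N/2\rfloor,\tau\}$ if $\Pi$ is the randomized class and $\delta=1$. Let $K=1$ otherwise.

**Theorem III.2 (Lower bound).** *Let $S\ge7$, $T\ge1$, and $\delta\in[0,1]$. Consider any algorithm, even one that sees all the draws and knows $\tau$ and $\delta$. On some instance satisfying $\mathcal A_1$ and $\mathcal A_2$, its output obeys*
$$\mathbb E\,\mathrm{Gap}(\hat\mu)\ge c\Big[\min\Big\{1,\frac\sigma{\sqrt N}\Big\}+\min\Big\{\delta^2,\ \sigma(\sigma+\delta)\sqrt{SK/N}\Big\}\Big].$$

The search in Step 2 takes exponential time. The last theorem shows that the floor cannot be removed efficiently.

**Theorem III.3 (Computational floor).** *Fix an integer $\tau\ge2$ and a rational $\delta\in(0,1]$. Given two explicit two-action MDPs satisfying $\mathcal A_1$ and $\mathcal A_2$, it is NP-hard to find $\mu\in\Pi$ with $\mathrm{Gap}(\mu)\le\delta^2/2000$. This holds for both choices of $\Pi$.*

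**Remark III.4 (Optimality).** For $T\ge150\tau\ell$, the two bounds match up to a factor $O(\ell^2)$ for deterministic controllers, for all values of the parameters. For randomized controllers, they match when $A$ is bounded, and also when $\delta=1$ and $A\lesssim\min\{N,\tau\}$. In the remaining cases, they differ by at most a further factor of $\sqrt A$.

**Remark III.5 (The price of heterogeneity).** Take $D=S$ and ignore logarithms. Under arbitrary heterogeneity, the error is $\sqrt{S\tau/(NT)}$. The speedup for a small target error $\varepsilon$ is thus linear for all $N$ up to $S/\varepsilon^2$. In this range, the total number of samples is $S^2A\tau/\varepsilon^2$, against $SA\tau/\varepsilon^2$ for identical agents. The homogeneous rate is retained exactly when $\delta^2\lesssim\sigma/\sqrt N$ or $\sigma+\delta\lesssim1/\sqrt S$.

**Remark III.6 (Efficient algorithms).** Draws can be simulated from explicit models. Hence, unless NP = RP, no learner with polynomial time and sample size guarantees an expected gap of $c\delta^2$, for a small enough $c$. Together with (1), this identifies $\delta^2$ as the order of the best efficiently attainable floor.

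**Remark III.7 (Discounting).** Consider kernels $\tilde P_i$, a discount factor $\gamma=1-1/\tau$, and a known initial law $d_0$. The kernels $P_i=(1-\gamma)d_0+\gamma\tilde P_i$ satisfy $\mathcal A_1$, and their average rewards are $(1-\gamma)$ times the discounted values. Draws from $\tilde P_i$ can be converted into draws from $P_i$. Our hard instances have this form, and our lower bound gives the learner draws from $\tilde P_i$. All three theorems therefore also hold for the normalized discounted objective of [9].

## IV. Proofs of Main Results

### A. The upper bound

In this subsection, we assume the hypotheses of Theorem III.1. They imply $L\ge16\tau\ell$, and $\tau/L$ is within a constant factor of $\sigma^2$. All lemmas of this section are proved in Section V.

The first lemma shows that the first-order effects of heterogeneity cancel across agents. Let $\bar r(\mu)$ be the average reward of $\mu$ in the averaged MDP.

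**Lemma IV.1.** *Let $\delta\le1/8$.*

*(a) The averaged MDP is weakly communicating, and the bias of each stationary policy in it has span at most $4\tau$. Also, $|r(\mu)-\bar r(\mu)|\le30\delta^2$ for every $\mu$.*

*(b) There are $g\in[0,1]$, a function $h$ on $\mathcal S$ with $\mathrm{sp}(h)\le4\tau$, and functions $\Delta\ge0$ and $e_i$ on $\mathcal X$ with $|e_i|\le5\delta$, such that for all $i$ and $\mu$,*
$$R_i+P_ih-h=g-\Delta+e_i,\tag{2}$$
$$\frac1N\sum_id_i^\mu\Delta\le\mathrm{Gap}(\mu)+60\delta^2.\tag{3}$$

The next two lemmas control the replay estimate.

**Lemma IV.2.** *For any fixed set of $M$ policies,*
$$\mathbb E\max_\mu|\hat r(\mu)-r(\mu)|\lesssim\sigma\sqrt{\ln(2M)/N}+\sigma^2\ln(2M)/N.$$

Applied to $\Pi_0$, this gives an error of order $w$, however small $\delta$ is. Our main technical result improves this for policies with a small gap.

**Lemma IV.3.** *We have*
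$$\mathbb E\max_{\mu\in\Pi_0}\Big(|\hat r(\mu)-r(\mu)|-\tfrac12\mathrm{Gap}(\mu)\Big)\lesssim\ell\Big[\frac\sigma{\sqrt N}+(\sigma+\delta)w+w^2\Big].$$

*Proof of Theorem III.1.* We treat the server's three steps in order.

*Search.* Some $\mu_0\in\Pi_0$ is within TV distance $1/(NT)$ of an optimal policy at every state. By the perturbation bound in Lemma V.1, $\mathrm{Gap}(\mu_0)\le6\sigma^2/N$. Let $Z$ be the maximum in Lemma IV.3. Since $\hat r(\mu_1)\ge\hat r(\mu_0)$,
$$\mathrm{Gap}(\mu_1)\le\tfrac32\mathrm{Gap}(\mu_0)+\tfrac12\mathrm{Gap}(\mu_1)+2Z .$$
Therefore,
$$\mathbb E\,\mathrm{Gap}(\mu_1)\lesssim\ell\big[\sigma/\sqrt N+(\sigma+\delta)w+w^2\big].\tag{4}$$

*Pooling.* If $\delta>1/8$, then (1) holds because $\mathrm{Gap}\le1$. Suppose $\delta\le1/8$. The number of requests to a given urn is binomial with mean $L$. By Chernoff's bound, it exceeds $3L$ with probability at most $e^{-L}$. If an empty urn supplied fresh draws, the pooled draws would be exactly independent draws from $\bar P$. The two procedures thus agree except with probability $NSAe^{-L}\le1/(NT)$. The Fact and Lemma IV.1(a) give
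$$\mathbb E\big[\max_\mu\bar r(\mu)-\bar r(\mu_2)\big]\lesssim\ell^2\sigma/\sqrt N .$$
Passing from $\bar r$ to $r$ costs at most $60\delta^2$, which proves (1).

*Validation.* The third tables are independent of $(\mu_1,\mu_2)$. Lemma IV.2 with $M=2$ gives
$$\mathbb E\,\mathrm{Gap}(\hat\mu)\le\min_{k\in\{1,2\}}\mathbb E\,\mathrm{Gap}(\mu_k)+C\sigma/\sqrt N .$$
If $\delta^2\le(\sigma+\delta)w$, use (1). Otherwise $w<\delta$, so $w^2\le\delta w$, and we use (4). ∎

### B. The statistical lower bound

All our hard instances share one form. Let $p=1/\tau$. There is a root state $o$, and
$$P_i(\cdot|x)=p\,\mathbf 1_o+(1-p)\tilde P_i(\cdot|x),$$
where $\mathbf 1_o$ is the point mass at $o$. The chain thus resets to $o$ with probability $p$ at each step. Assumption $\mathcal A_1$ holds because $(1-p)^\tau\le1/2$.

Two states $\oplus$ and $\ominus$ are absorbing for $\tilde P_i$ and have rewards $1$ and $0$. All other states have reward $1/2$. When we describe $\tilde P_i$, any probability not listed is a self-loop.

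The stationary state distribution is $p\sum_{t\ge0}(1-p)^t\mathbf 1_o(\tilde P_i^\mu)^t$. Hence, for a chain started at $o$,
$$r_i(\mu)-\tfrac12=\tfrac12\big[\Pr(\text{reach }\oplus\text{ before a reset})-\Pr(\text{reach }\ominus\text{ before a reset})\big].\tag{5}$$
If $\tilde P_i^\mu$ leaves a state with probability $p$, then that state is left before a reset with probability
$$\omega=\frac{1-p}{2-p}\ge\frac13 .$$
We give the learner draws from $\tilde P_i$, which can only help it.

Let $H^2(F,G)=1-\sum\sqrt{FG}$ be the squared Hellinger distance. It is subadditive over products, and $\mathrm{TV}\le\sqrt{2H^2}$. The next lemma bounds the information about a parameter that is masked by a hidden sign.

**Lemma IV.4.** *Let $z$ be a hidden uniform sign, and let $\theta\in\{\pm1\}$. Given $z$, we observe $n_1+n_2$ independent signs. The first $n_1$ have means $z\theta$ times fixed numbers of magnitude at most $\eta$. The others have means $z$ times fixed numbers of magnitude at most $\delta$. Then the laws of the observations under $\theta=1$ and $\theta=-1$ satisfy*
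$$H^2\le2n_1\eta^2\min\{1,2n_2\delta^2\}.$$

*Proof of Theorem III.2.* It suffices to prove the bound for each of its two terms separately.

*The first term.* Let all agents be identical, and let $\theta$ be a uniform sign. Label two of the actions $a=\pm1$. From $o$, action $a$ leads to $\oplus$ and $\ominus$ with probabilities $p(1\pm\eta\theta a)/2$.

By (5), $r(\mu)-\frac12=\eta\theta q(\mu)/2$, where $|q(\mu)|\le1$ and $q$ does not depend on $\theta$. Playing $a=\theta$ gives $\theta q=\omega$. The two laws of the data satisfy $H^2\le2NTp\eta^2$. For $\eta=\min\{1,\sigma/(12\sqrt N)\}$, we get $\mathbb E[\theta q(\hat\mu)]\le\mathrm{TV}\le1/6$. The expected gap is therefore at least $\eta/12$.

*The second term: construction.* Assume $\delta>0$. Let $m=\lfloor(S-5)/2\rfloor\ge S/8$, and define $\eta\le\delta$ by
$$\eta\delta=\min\big\{\delta^2,\ 10^{-3}\sigma(\sigma+\delta)\sqrt{mK/N}\big\}.$$
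The states are $o,\oplus,\ominus$, the states $(j,b)\in[m]\times\{\pm1\}$, two relay states $y_{\pm1}$, and possibly one unused state. Label $2K$ of the actions as $(k,a)\in[K]\times\{\pm1\}$, and fix one action $a_0$. Let $\theta_{jk}$, for $j\in[m]$ and $k\in[K]$, be independent uniform signs.

An agent with *type* $k$ and *sign* $z$ has the following transitions.

| From | Action | To | Probability |
|---|---|---|---|
| $o$ | $a_0$ | $(j,b)$ | $p(1+z\eta\theta_{jk}b)/(2m)$ |
| $(j,b)$ | $(k,a)$ | $y_{ab}$ | $Kp$ |
| $y_b$ | $a_0$ | $\oplus$, $\ominus$ | $p(1\pm z\delta b)/2$ |

For each type, form $n_0=\lfloor N/(2K)\rfloor$ pairs of agents. The two agents in a pair get signs $z$ and $-z$, where $z$ is uniform and independent across pairs. Leftover agents get type $1$ and $z=0$, so their average reward is $1/2$. The fraction of paired agents is $\rho=2Kn_0/N\ge1/2$.

When $K=1$, corresponding rows of any two agents differ by at most $p\delta$ in TV. When $K>1$, we have $\delta=1$. So $\mathcal A_2$ holds in both cases.

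*The objective.* Fix $\mu$. Let $\omega_o$ and $\omega_b$ be the probabilities of leaving $o$ and $y_b$ before a reset. Let $\omega_{jbk}^a$ be the probability that a type-$k$ agent leaves $(j,b)$ before a reset by using action $(k,a)$. None of these depends on $\theta$ or $z$. By (5), an agent of type $k$ and sign $z$ has
$$r_i(\mu)-\tfrac12=\frac12\sum_{j,b,a}\omega_o\,\frac{1+z\eta\theta_{jk}b}{2m}\,\omega_{jbk}^a\,\omega_{ab}\,z\delta ab .$$
The terms linear in $z$ cancel within each pair. Thus
$$r(\mu)-\tfrac12=\frac{\rho\eta\delta}{2mK}\sum_{j,k}\theta_{jk}\,q_{jk}(\mu),\qquad q_{jk}(\mu)=\frac12\sum_{b,a}a\,\omega_o\,\omega_{jbk}^a\,\omega_{ab}\in[-1,1].\tag{6}$$

Consider the policy that plays $a_0$ at the root and the relays, and plays $(k,\theta_{jk})$ at $(j,b)$ with $k$ uniform. It is deterministic when $K=1$, so it lies in $\Pi$. It has $\theta_{jk}q_{jk}=\omega^3\ge1/27$ for all $j$ and $k$.

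*The information.* Fix $(j,k)$ and condition on the other coordinates of $\theta$. Only the $n_0$ pairs of type $k$ carry information on $\theta_{jk}$, and their data are independent given $\theta$.

For one such pair, only $6T$ draws depend on $(z,\theta_{jk})$. These are the draws under $a_0$ at $o$ and $y_{\pm1}$. Condition on which of them leave their state and, for the root draws, on the first coordinate of the destination. The law of this information does not depend on $(z,\theta_{jk})$.

What remains is the experiment of Lemma IV.4. Here $n_1$ counts the root draws that reach $(j,\pm1)$, and $n_2$ counts all the other draws that leave. We have $\mathbb En_1=2/(m\sigma^2)$. Distinct draws contribute independently, and no draw is counted twice, so $\mathbb E[n_1n_2]\le(6/\sigma^2)\,\mathbb En_1$. Averaging the bound of the lemma and summing over the pairs gives
$$H^2\le n_0\,\frac{4\eta^2}{m\sigma^2}\min\Big\{1,\frac{12\delta^2}{\sigma^2}\Big\}\le\frac{96\,N\eta^2\delta^2}{mK\sigma^2(\sigma+\delta)^2}\le96\cdot10^{-6}.$$

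Hence $\mathbb E[\theta_{jk}q_{jk}(\hat\mu)]\le\sqrt{2H^2}\le1/54$. By (6), the expected gap under our prior is at least $\eta\delta/216$. Some instance has at least this expected gap. ∎

### C. The computational lower bound

*Proof of Theorem III.3.* Approximating MAX-CUT within any constant factor above $16/17$ is NP-hard [24]. Take a graph with edge set $E$ and maximum cut size $\mathrm{OPT}\ge|E|/2$. Orient its edges arbitrarily.

We use the form of Section IV-B, with one state for each edge and each vertex. The actions are $a=\pm1$, and the two agents have signs $z=\pm1$. The transitions are as follows.

- From $o$, either action leads to each edge with probability $p/|E|$.
- From an edge $(u,v)$, action $a$ leads to $u$ and $v$ with probabilities $p(1\pm z\delta a)/2$.
- From a vertex, action $a$ leads to $\oplus$ and $\ominus$ with probabilities $p(1\pm z\delta a)/2$.

Both assumptions hold. Let $x_e,y_v\in[-1,1]$ be the mean actions of $\mu$ at edge $e$ and vertex $v$. Averaging (5) over $z$ gives
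$$r(\mu)=\frac12+\frac{\omega^3\delta^2}{4|E|}\,B(x,y),\qquad B(x,y)=\sum_{e=(u,v)}x_e(y_u-y_v).$$

The function $B$ is linear in each coordinate. We can therefore round the coordinates to $\pm1$, one at a time, without decreasing $B$. For a sign vector $y$, the value $\max_xB(x,y)$ is twice the size of the cut defined by $y$. So $\max B=2\,\mathrm{OPT}$ for both policy classes.

A policy with gap at most $\varepsilon$ thus yields, in polynomial time, a cut of size at least
$$\mathrm{OPT}-54|E|\varepsilon/\delta^2\ge(1-108\,\varepsilon/\delta^2)\,\mathrm{OPT}.$$
For $\varepsilon=\delta^2/2000$, this factor is $0.946>16/17$. ∎

## V. Proofs of Technical Results

We write $X\in\mathrm{SE}(v,b)$ if $\mathbb Ee^{\lambda X}\le e^{v\lambda^2}$ for all $|\lambda|\le1/b$. We use three standard properties.

**(S1)** If $X$ is centered and $|X|\le b$, then $X\in\mathrm{SE}(\mathbb EX^2,b)$. This follows from $e^y\le1+y+y^2$ for $|y|\le1$.

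**(S2)** The average of $n$ independent variables $X_k\in\mathrm{SE}(v_k,b)$ is in $\mathrm{SE}(\sum_kv_k/n^2,\,b/n)$. Without independence, Cauchy–Schwarz gives $X_1+X_2\in\mathrm{SE}(2v_1+2v_2,\,2b)$.

**(S3)** If $X_k\in\mathrm{SE}(v_k,b)$ for $k\in[M]$ and $0<\lambda\le1/b$, then Jensen's inequality gives
$$\mathbb E\max_k(|X_k|-\lambda v_k)\le\ln(2M)/\lambda .$$
In particular, if every $v_k\le v$, then $\mathbb E\max_k|X_k|\lesssim\sqrt{v\ln(2M)}+b\ln(2M)$.

In the next three lemmas, $Q=Q_i^\mu$ and $d=d_i^\mu$ for arbitrary $i$ and $\mu$. Define
$$\|f\|_Q=\max_x\sum_{t=0}^{\tau-1}(Q^t|f|)(x).$$
Note that $\tau\,d|f|\le\|f\|_Q\le\tau\|f\|_\infty$.

**Lemma V.1.** *For each $f$, there is a $u$ with $u-Qu=f-df$ and $\mathrm{sp}(u)\le6\|f\|_Q$. Further, let $d'$ be stationary for a matrix $Q'$ whose rows are within TV distance $\varepsilon$ of those of $Q$. Then*
$$\sum_x|d'(x)-d(x)|\,|f(x)|\le6\varepsilon\|f\|_Q .$$

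*Proof.* We have $\kappa(Q^t)\le\kappa((P_i^\mu)^{t-1})$ for $t\ge1$, so $\sum_{k\ge0}\kappa(Q^{k\tau})\le3$. Let $F=\sum_{t<\tau}Q^tf$, which has span at most $2\|f\|_Q$. The series $u=\sum_{k\ge0}(Q^{k\tau}F-dF)$ converges and has span at most $6\|f\|_Q$. It solves the equation by telescoping.

Next,
$$(d'-d)f=d'(u-Qu)=d'(Q'-Q)u\le\varepsilon\,\mathrm{sp}(u).$$
Apply this to the function $\mathrm{sign}(d'-d)\,|f|$. ∎

**Lemma V.2.** *Suppose $\mathrm{sp}(u)\le b$ and $Qu-u\le m$, where $m\ge0$. Let $V=Q(u^2)-(Qu)^2$. Then $V\le U-QU+2bm$ for some function $U$ with values in $[0,b^2]$.*

*Proof.* Let $y=\max u-u$, so that $0\le y\le b$ and $y-Qy\le m$. Then
$$V=Q(y^2)-y^2+(y-Qy)(y+Qy)\le Q(y^2)-y^2+2bm .$$
Take $U=b^2-y^2$. ∎

The following Bernstein-type bound depends on $\|f\|_Q$ in place of $\tau\|f\|_\infty$. We need this because $\Delta$ can be as large as order $\tau$.

**Lemma V.3.** *Let $\nu$ be the empirical distribution of $L$ consecutive states of a $Q$-chain with any initial law. If $\|f\|_Q\le B$, then*
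$$\nu f-\mathbb E\,\nu f\in\mathrm{SE}\Big(C\Big[\frac{B\,d|f|}L+\frac{B^2}{L^2}\Big],\ \frac{CB}L\Big).$$

*Proof.* By (S2), we may treat the positive and negative parts of $f$ separately, so assume $f\ge0$. Take $u$ from Lemma V.1. Then Lemma V.2 applies with $b=6B$ and $m=df$.

Let $0\le\alpha\le1/(2b^2)$ and $\Psi=1+2\alpha U$, so that $1\le\Psi\le2$. We have
$$Q\Psi\le\Psi-2\alpha V+4\alpha bm\le\Psi\,(1-\alpha V+4\alpha bm)\le\Psi\,e^{-\alpha V+4\alpha bm}.$$
Index the states as $x_0,\dots,x_{L-1}$, and let $W=\sum_{t<L}V(x_t)$. Iterating the last display gives
$$\mathbb Ee^{\alpha W}\le(1+2\alpha b^2)\,e^{4\alpha bmL}\le e^{2\alpha(b^2+2bmL)}.\tag{7}$$

Now write
$$\sum_{t<L}f(x_t)-Lm=M+u(x_0)-u(x_L),\qquad M=\sum_{t<L}\big[u(x_{t+1})-Qu(x_t)\big].$$
The increments of $M$ are martingale differences bounded by $b$, with conditional variances $V(x_t)$. For $|\lambda|\le1/(3b)$, applying (S1) conditionally gives $\mathbb Ee^{2\lambda M-4\lambda^2W}\le1$. By Cauchy–Schwarz and (7) with $\alpha=4\lambda^2$,
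$$\mathbb Ee^{\lambda M}\le\big(\mathbb Ee^{4\lambda^2W}\big)^{1/2}\le e^{4\lambda^2(b^2+2bmL)}.$$
After centering, the boundary term $u(x_0)-u(x_L)$ is in $\mathrm{SE}(b^2,2b)$ by (S1). Combine the two terms using (S2), and divide by $L$. ∎

*Proof of Lemma IV.1.* The rows of $(\bar P^\mu)^\tau$ are within TV distance $\delta$ of those of $(P_1^\mu)^\tau$. Hence $\kappa((\bar P^\mu)^\tau)\le\frac12+2\delta\le\frac34$. The averaged MDP is therefore unichain, and so weakly communicating. Each bias has span at most $\sum_{t\ge0}(3/4)^{\lfloor t/\tau\rfloor}=4\tau$.

For a function $u$ on $\mathcal S$ with $\mathrm{sp}(u)\le4\tau$, put
$$e_i[u]=R_i-\bar R+(P_i-\bar P)u .$$
Then $|e_i[u]|\le5\delta$ and $\sum_ie_i[u]=0$. Stationarity gives $d_i^\mu(P_iu-u)=0$, so
$$r_i(\mu)=d_i^\mu(\bar R+\bar Pu-u)+d_i^\mu e_i[u].$$
Lemma V.1 with $f=1$ gives $\|d_i^\mu-d_1^\mu\|_1\le6\delta$. Consequently,
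$$\Big|r(\mu)-\frac1N\sum_id_i^\mu(\bar R+\bar Pu-u)\Big|=\Big|\frac1N\sum_i(d_i^\mu-d_1^\mu)\,e_i[u]\Big|\le30\delta^2.\tag{8}$$

For (a), let $u$ be the bias of $\mu$ in the averaged MDP. At every state $s$, the mean of $\bar R+\bar Pu-u$ under $\mu(\cdot|s)$ is $\bar r(\mu)$. So (8) gives the claim.

For (b), let $(g,h)$ solve the unichain optimality equation $g+h(s)=\max_a(\bar R+\bar Ph)(s,a)$; see [25, Section 8.4]. Let $\mu^\circ$ be a deterministic greedy policy. Then $g=\bar r(\mu^\circ)\in[0,1]$, and $h$ is the bias of $\mu^\circ$ up to a constant.

Set $\Delta=g+h-\bar R-\bar Ph\ge0$ and $e_i=e_i[h]$. This gives (2). Since $d_i^{\mu^\circ}\Delta=0$, (8) yields
$$r(\mu^\circ)\ge g-30\delta^2,\qquad r(\mu)\le g-\frac1N\sum_id_i^\mu\Delta+30\delta^2 .$$
As $\mu^\circ\in\Pi$, subtracting proves (3). ∎

*Proof of Lemma IV.2.* For each $i$ and $x$, list the $3L$ draws of the batch in the order in which they were sampled. For each $\mu$, generate a trajectory of $2L$ steps from $s^\circ$ in which the $k$-th visit to $x$ reads the $k$-th entry of the list for $x$. Use independent action randomness for different agents. This trajectory has two properties.

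- Unconditionally, it is a $Q_i^\mu$-chain, since every step reads a fresh draw.
- Given the count table, the lists are in uniformly random order, so it is the replay of Section III.

Let $\nu_i^\mu$ be the empirical distribution of $x_L,\dots,x_{2L-1}$. Then
$$\hat r_i(\mu)=\mathbb E[\nu_i^\mu R_i\mid\text{tables}],\qquad \mathrm{TV}(\mathbb E\nu_i^\mu,d_i^\mu)\le2^{-\lfloor L/\tau\rfloor}\le(NT)^{-2}.\tag{9}$$
By Lemma V.3 with $B=\tau$ and (S2), the centered average of the $\nu_i^\mu R_i$ is in $\mathrm{SE}(C\sigma^2/N,C\sigma^2/N)$. The claim follows from (S3), (9), and conditional Jensen's inequality. ∎

*Proof of Lemma IV.3.* For $\delta>1/8$, the claim follows from Lemma IV.2. So assume $\delta\le1/8$. We use the objects of Lemma IV.1(b) and the trajectories just constructed, and we often drop the superscript $\mu$.

The main observation is that $\hat r$ is also the conditional mean of a variance-reduced estimator built from $h$. It thus inherits the accuracy of that estimator, although the algorithm never sees $h$.

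**Step 1: A second representation of $\hat r$.** A trajectory reads only the first $2L$ entries of any list. Let $\hat P_i$ be the empirical kernel of the last $L$ entries, and set $\xi_i=(\hat P_i-P_i)h$. The $\xi_i$ are independent of all the trajectories. Define
$$Y_i=\frac1L\sum_{t=L}^{2L-1}\big[R_i(x_t)+\hat P_ih(x_t)-h(s_{t+1})\big].$$

Given the tables and the trajectory up to $x_t$, the unread entries of the list for $x_t$ are exchangeable. They include both $s_{t+1}$ and the last $L$ entries. Hence $\hat P_ih(x_t)-h(s_{t+1})$ has conditional mean zero, and
$$\hat r_i(\mu)=\mathbb E[Y_i\mid\text{tables}].$$
By conditional Jensen's inequality, it suffices to prove the lemma with $\frac1N\sum_iY_i$ in place of $\hat r(\mu)$.

By (2), we have $Y_i=g+Z_i+\nu_i\xi_i$, where
$$Z_i=\nu_i(e_i-\Delta)+\big(h(s_L)-h(s_{2L})\big)/L .$$
Since $\mathbb E[\nu_i\xi_i]=0$, we can write $\frac1N\sum_iY_i-r(\mu)=E_1+\dots+E_5$, where
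$$E_1=\frac1N\sum_i(Z_i-\mathbb EZ_i),\qquad E_2=\frac1N\sum_i(\nu_i-\mathbb E\nu_i)\,\xi_i,$$
$$E_3=\frac1N\sum_i(d_i-d_1)\,\xi_i,\qquad E_4=d_1\Big(\frac1N\sum_i\xi_i\Big),$$
$$E_5=\frac1N\sum_i(\mathbb E\nu_i-d_i)(R_i+\xi_i).$$
As $|\xi_i|\le4\tau$, (9) gives $|E_5|\lesssim\tau(NT)^{-2}\le\sigma/\sqrt N$.

**Step 2: Bounds that hold for every $\mu$.** Let $Q=Q_i^\mu$, so that $Qh=P_ih$. Let $V_i(x)$ be the variance of $h$ under $P_i(\cdot|x)$. Equation (2) gives $0\le\Delta\le2+h-Qh$. Telescoping this inequality, and the one from Lemma V.2 with $u=h$, $b=4\tau$, and $m=2$, gives
$$\|\Delta\|_Q\le6\tau,\qquad\|V_i\|_Q\le32\tau^2.\tag{10}$$
Lemma V.1 then gives $\sum_x|d_i(x)-d_1(x)|V_i(x)\lesssim\delta\tau$. We also have $d_iV_i\le32\tau$ and $\|d_i-d_1\|_1\le6\delta$. Therefore,
$$d_1V_i\lesssim\tau,\qquad\sum_x\big(d_i(x)-d_1(x)\big)^2V_i(x)\lesssim\delta^2\tau.\tag{11}$$
Finally, the variables $\xi_i(x)$ are independent over $(i,x)$. By (S1) and (S2),
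$$\xi_i(x)\in\mathrm{SE}\big(V_i(x)/L,\ 4\tau/L\big).\tag{12}$$

**Step 3: The term $E_1$.** Apply Lemma V.3 to $\Delta$ with $B=6\tau$, and to $e_i$ with $B=5\delta\tau$. Apply (S1) to the boundary term of $Z_i$, which is $O(\sigma^2)$. This gives
$$Z_i-\mathbb EZ_i\in\mathrm{SE}\big(C\sigma^2[d_i\Delta+\delta^2+\sigma^2],\ C\sigma^2\big).$$
By (S2) and (3), there is an absolute constant $C_1$ such that
$$E_1\in\mathrm{SE}\Big(\frac{C_1\sigma^2}N\big[\mathrm{Gap}(\mu)+(\sigma+\delta)^2\big],\ \frac{C_1\sigma^2}N\Big).$$
Use (S3) with $\lambda=\beta N/(C_1\sigma^2)$, where $\beta=\min\{\frac12,\,w/(\sigma+\delta)\}$. We obtain
$$\mathbb E\max_{\Pi_0}\big(|E_1|-\tfrac12\mathrm{Gap}\big)\le\beta(\sigma+\delta)^2+C\ell w^2/\beta\lesssim\ell\big[(\sigma+\delta)w+w^2\big].$$

**Step 4: The term $E_2$.** Apply Chernoff's bound to (12) with $\lambda=\sqrt{L\ell/\tau}$. This value is at most $L/(4\tau)$ because $L\ge16\tau\ell$. Outside an event of probability $2NSAe^{-4\ell}\le(NT)^{-2}$, we get
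$$|\xi_i(x)|\le\sqrt{\tau\ell/L}\,\big(4+V_i(x)/\tau\big)\quad\text{for all }i,x.$$
By (10), this implies $\|\xi_i\|_Q\lesssim\tau\sigma\sqrt\ell$ and $d_i|\xi_i|\lesssim\sigma\sqrt\ell$ for every $\mu$.

Condition on such $\xi_1,\dots,\xi_N$. Since $\sigma^2\ell\le1$, Lemma V.3 and (S2) give $E_2\in\mathrm{SE}(C\ell\sigma^4/N,\,C\sigma^2/N)$. On the exceptional event, $|E_2|\le8\tau$. So (S3) yields
$$\mathbb E\max_{\Pi_0}|E_2|\lesssim\ell(\sigma w+w^2)+\sigma/\sqrt N .$$

**Step 5: The term $E_3$.** The coefficients $d_i(x)-d_1(x)$ have magnitude at most $1$. By (11), (12), and independence, $E_3\in\mathrm{SE}(C\delta^2\sigma^2/N,\,C\sigma^2/N)$. Thus
$$\mathbb E\max_{\Pi_0}|E_3|\lesssim\ell(\delta w+w^2).$$

**Step 6: The term $E_4$.** This term needs no union bound over policies. Let $\bar\xi$ and $\bar V$ be the averages of the $\xi_i$ and the $V_i$. Then $\bar\xi(x)\in\mathrm{SE}(\bar V(x)/(NL),\,4\tau/(NL))$. Take $\lambda=\sqrt{NL\ell/\tau}\le NL/(4\tau)$. For every $\mu$,
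$$|E_4|\le\max_x\Big(|\bar\xi(x)|-\frac{\lambda\bar V(x)}{NL}\Big)+\frac{\lambda\,d_1\bar V}{NL}.$$
Applying (S3) over $x\in\mathcal X$ and using (11) gives $\mathbb E\max_{\Pi_0}|E_4|\lesssim\sigma\sqrt{\ell/N}$.

Adding the bounds on $E_1,\dots,E_5$ completes the proof. ∎

*Proof of Lemma IV.4.* Define
$$\Lambda(F,G)=\sum\frac{(F-G)^2}{2(F+G)}\le1 .$$
Since $F+G\le(\sqrt F+\sqrt G)^2\le2(F+G)$, we have $H^2\le\Lambda\le2H^2$.

Let $F_\pm$ be the law of the first $n_1$ signs given $z\theta=\pm1$. Let $G_\pm$ be the law of the others given $z=\pm1$. Two signs with means $\pm y$ satisfy $H^2=1-\sqrt{1-y^2}\le y^2$. Hence
$$\Lambda(F_+,F_-)\le2n_1\eta^2,\qquad\Lambda(G_+,G_-)\le\min\{1,2n_2\delta^2\}.$$

The two laws to be compared are $M_\pm=\frac12(F_\pm\otimes G_++F_\mp\otimes G_-)$. Their difference and their sum both factorize:
$$M_+-M_-=\tfrac12(F_+-F_-)\otimes(G_+-G_-),\qquad M_++M_-=\tfrac12(F_++F_-)\otimes(G_++G_-).$$
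It follows that $\Lambda(M_+,M_-)=\Lambda(F_+,F_-)\,\Lambda(G_+,G_-)$, which proves the claim. ∎

## VI. Conclusions

We showed that the best universal controller can be learned with a linear speedup and no error floor, under any heterogeneity and without model-dependent tuning. For deterministic controllers, the statistical price of arbitrary heterogeneity is a factor of $S$ in samples. Polynomial-time algorithms must also accept a floor of order $\delta^2$, unless NP = RP.

Three questions remain open. For randomized controllers with many actions, our bounds can differ by a factor of $\sqrt A$. Our upper bound does not cover agents with fewer than order $\tau\ell$ draws per pair. Finally, our agents upload tabular local models, and we do not know whether the same rate is attainable with shorter or private messages.
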